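# Approximate Inference and Negligible Error

Claude

*Autonomous unpublished manuscript*

**Abstract**

An inductive inference machine is said to approximate a function modulo an ideal if all the errors of all its sufficiently late conjectures lie in one set of the ideal. It is shown that one machine can do this for all recursive functions, relative to all oracles, exactly when the ideal is not a weak P-ideal. For the classes identifiable with one anomaly, the exact condition is that the ideal is not weakly Ramsey. Whether every maximal ideal permits approximation of all recursive functions in this sense is independent of ZFC. Without oracles, every class identifiable with a bounded number of anomalies is shown to be approximable with uniform density 1. This strengthens a theorem of Fulk and Jain, and it fails for every unbounded anomaly bound.

## 1 Introduction

Fulk and Jain (1994) model science as a sequence of theories that are permanently correct on growing sets of experiments. One machine approximates every recursive function in this sense (their Theorem 4). No machine can also guarantee a fixed positive density of permanently correct predictions (their Theorem 13). Density 1 is attainable for each class in $\mathbf{Bc}^a$ with $a$ finite (their Theorem 17).

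Density is only one way of deciding which sets of experiments may be neglected. We ask: *for which notions of "negligible" can all the errors that a machine will ever make, from some time on, form a negligible set?* The errors of different conjectures must be pooled, as they are in Fulk and Jain's criterion. If conjectures are judged separately, Harrington's theorem (Case and Smith (1983)) makes the question trivial.

We represent a notion of negligibility by an arbitrary ideal. Theorem 7 answers the question for the class of all recursive functions, and Theorem 11 answers it for $\mathbf{Bc}^1$. Neither answer depends on the encoding of experiments. For maximal ideals, three levels of the anomaly hierarchy correspond to P-points, rapid P-points and selective ultrafilters (Theorem 14).

These characterizations concern inference relative to oracles, and Section 7 shows that they would be false otherwise. The results in the following table use no oracles. Each ideal in it is contained in the next.

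| Negligible sets | Sufficient for | Insufficient for |
|---|---|---|
| boundedly many points between consecutive squares | $\mathbf{Bc}^1$ | $\mathbf{Bc}^3$ |
| upper Banach density 0 | $\mathbf{Bc}^a$, every finite $a$ | every unbounded anomaly bound |
| density 0 | every recursive anomaly bound | all recursive functions |
| null sets of a certain translation-invariant extension of density | all recursive functions | |

The third row is essentially due to Fulk and Jain.

The closest later work we know is that of Gao, Stephan and Zilles (2015), who combine approximation with $\mathbf{Bc}^*$ and partial identification. Royer (1986) and Cipriani, Ritter and San Mauro (2026) vary the errors tolerated in a single final conjecture. The properties of ideals that we use come from the games of Laflamme (1996). The same properties govern ideal limits of real functions (Laczkovich and Recław (2009), Debs and Saint Raymond (2009), Kwela (2015)).

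## 2 Notation

$N$ denotes the natural numbers, and intervals are intervals of $N$. $\mathcal R$ is the class of recursive functions. $\varphi$ is the standard numbering of programs and $\Phi$ counts their steps. We write $f[n]$ for the string $f(0),\dots,f(n-1)$, and use the same notation for prefixes of strings.

A program $e$ has an *error* at $x$, with respect to $f$, if $\varphi_e(x)$ diverges or differs from $f(x)$. An error at which it converges is a *wrong value*. We write $\varphi_e=^a f$ if there are at most $a$ errors, and $\varphi_e=^*f$ if there are finitely many.

An *ideal* is a family $\mathcal I$ of subsets of $N$ that is closed under subsets and finite unions, contains all finite sets, and does not contain $N$. The *blocks* are the intervals $J_i=[i^2,(i+1)^2)$. We use three particular ideals.

- $\mathcal B$ consists of the sets $X$ for which $\mathrm{card}(X\cap J_i)$ is bounded.
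- $\mathcal Z_u$ consists of the sets $X$ with $\sup_x\mathrm{card}(X\cap[x,x+\ell))=o(\ell)$.
- $\mathcal Z$ consists of the sets $X$ with $\mathrm{card}(X\cap[0,\ell))=o(\ell)$.

Oracles are functions from $N$ to $N$, and $B\oplus A$ is the join of $B$ and $A$.

## 3 Preliminaries

An *inductive inference machine* (IIM) is a recursive map from strings to programs. $\mathbf L$ and $\mathbf M$ range over IIMs. An *anomaly bound* is a nondecreasing recursive function $g\ge1$.

**Definition 1** $\mathbf L$ $\mathbf{Bc}^g$*-identifies* $f$ iff $\varphi_{\mathbf L(f[m])}=^{g(m)}f$ for all but finitely many $m$.

Replacing $g(m)$ by a constant $a$ or by $*$ gives the criteria $\mathbf{Bc}^a$ and $\mathbf{Bc}^*$ of Case and Smith (1983). The name of a criterion also denotes the collection of classes of recursive functions that a single IIM identifies under it.

**Definition 2** (Fulk and Jain (1994)) $\mathbf M$ $\mathbf{Ap}$*-identifies* $f$ iff there are sets $S_0\subseteq S_1\subseteq\cdots$ with union $N$ such that $\mathbf M(f[n])$ has no error in $S_n$, and $S_{n+1}-S_n$ is infinite for infinitely many $n$.

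$\mathbf{DAp}^d$ also requires that the lower densities of the $S_n$ have limit at least $d$. $\mathbf{UDAp}^d$ requires the same of their uniform densities
$$\mathbf{ud}(S_n)=\lim_{\ell\to\infty}\inf_x \mathrm{card}(S_n\cap[x,x+\ell))/\ell .$$

**Definition 3** A *grading* for $\mathcal I$ is a function $b$ such that $b(x)\le x$ for all $x$, and $\{x\mid b(x)\le t\}\in\mathcal I$ for all $t$. An infinite sequence $F_0,F_1,\dots$ of nonempty finite sets is *$b$-separated* iff $b(x)>\max(F_j)$ whenever $x\in F_{j+1}$.

(a) $\mathcal I$ is a *weak P-ideal* iff every grading is finite-to-one on some set outside $\mathcal I$.

(b) $\mathcal I$ is *weakly Ramsey* iff, for every grading $b$, some $b$-separated sequence of singletons has its union outside $\mathcal I$.

These are the usual notions; see Laflamme (1996), Definition 1.2, and Kwela (2015), Proposition 3.3. To translate, associate with sets $X_0,X_1,\dots\in\mathcal I$ the grading $b(x)=\min(\{i\mid x\in X_i\}\cup\{x\})$. Both properties are invariant under permutations of $N$. They fail exactly when $\mathcal I$ lies above $\mathrm{Fin}\otimes\mathrm{Fin}$, respectively Kwela's ideal $\mathcal{WR}$, in the Katětov order.

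## 4 Approximation of Recursive Functions Modulo an Ideal

**Definition 4** Let
$$E_n(\mathbf M,f)=\{x\mid \mathbf M(f[m])\text{ has an error at }x\text{ for some }m\ge n\}.$$
$\mathbf M$ $\mathbf{Ap}(\mathcal I)$*-identifies* $f$ iff $E_n(\mathbf M,f)\in\mathcal I$ for some $n$.

We write $E_n$ when $\mathbf M$ and $f$ are understood. The sets of Definition 2 always satisfy $S_n\cap E_n=\emptyset$. In the other direction we have the following.

**Proposition 5** *Suppose every infinite set has an infinite subset in $\mathcal I$. Then every class in $\mathbf{Ap}(\mathcal I)$ can be $\mathbf{Ap}$-identified with $N-S_n\in\mathcal I$ for all large $n$. In particular, $\mathbf{Ap}(\mathcal Z)\subseteq\mathbf{DAp}^1$ and $\mathbf{Ap}(\mathcal Z_u)\subseteq\mathbf{UDAp}^1$.*

PROOF. Patch each conjecture to agree with the data. Suppose $E_k\in\mathcal I$. Choose disjoint infinite sets $X_0,X_1,\dots\subseteq N-E_k$ whose union is in $\mathcal I$. Let $S_n=\emptyset$ for $n<k$. For $n\ge k$ let $S_n=[0,n)\cup\big(N-(E_k\cup\bigcup_{i\ge n}X_i)\big)$. □

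A criterion is read *relative to* an oracle by giving that oracle to all programs. Letting the IIM consult it as well would change nothing in $\mathbf{Bc}^g$ or $\mathbf{Ap}(\mathcal I)$, since a conjectured program can simulate the IIM.

**Definition 6**

(a) "$\mathcal R\in\mathbf{Ap}(\mathcal I)$" holds *over all oracles* iff there are an oracle $B$ and an IIM $\mathbf M$ such that, for every $A$ and relative to $B\oplus A$, $\mathbf M$ $\mathbf{Ap}(\mathcal I)$-identifies every function recursive in $B\oplus A$.

(b) "$\mathbf{Bc}^g\subseteq\mathbf{Ap}(\mathcal I)$" holds *over all oracles* iff there is an oracle $B$ such that every $\mathbf L$ has an $\mathbf M$ with the following property. For every $A$ and relative to $B\oplus A$, $\mathbf M$ $\mathbf{Ap}(\mathcal I)$-identifies each function that $\mathbf L$ $\mathbf{Bc}^g$-identifies.

The fixed oracle $B$ supplies information about $\mathcal I$, which need not be effectively given. The variable oracle $A$ can be thought of as background facts, available both to the laws and to the theories.

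In our positive results, $B$ is just an auxiliary function $b$ or $h$, and the proofs are unaffected by $A$. We therefore omit oracles from those proofs. When the auxiliary function is recursive, they also give unrelativized results.

**Theorem 7** *$\mathcal R\in\mathbf{Ap}(\mathcal I)$ holds over all oracles iff $\mathcal I$ is not a weak P-ideal.*

We use two lemmas. The first combines Fulk and Jain's partition of the experiments with Harrington's use of the input as a time bound.

**Lemma 8** *Given $b$, there is an $\mathbf M$ such that, for each recursive $f$, there are $n$ and a recursive function $T$ with*
$$E_n\subseteq\{x\mid b(x)<n\}\cup\{x\mid x<T(b(x))\}.$$

PROOF. On input $x$, the program $\mathbf M(f[m])$ sets $r=\min(m,b(x))$. It looks for the least $e\le r$ such that $\Phi_e(y)\le x$ and $\varphi_e(y)=f(y)$ for all $y<r$. If there is one, it outputs $\varphi_e(x)$.

Let $e$ be the least program for $f$. Choose $n\ge e$ so that every smaller program has an error below $n$, and let $T(r)=\max\{\Phi_e(y)\mid y\le r\}$. If $m\ge n$, $b(x)\ge n$ and $x\ge T(b(x))$, then $e$ is selected. □

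Our diagonal arguments use self-describing functions in the manner of Case and Smith (1983). Let $\mathbf L_0(\sigma)=\lfloor y/2\rfloor$, where $y$ is the last entry of $\sigma$, or $0$ if $\sigma$ is empty. Given $\mathbf M$, consider the following scheme, in which $p(0),p(1),\dots$ are programs. Start with $t_0=0$ and the empty string $\rho_0$.

> Stage $j$
>
> 1. Let $f_j$ be $\rho_j$ followed by the constant value $2p(j)$.
> 2. Choose $n_j\ge t_j$ and a nonempty finite $F_j\subseteq[n_j,\infty)$ on which $\varphi_{\mathbf M(f_j[n_j])}$ has the value $2p(j)$.
> 3. Choose $t_{j+1}>\max(F_j)$. Let $\rho_{j+1}$ be $f_j[t_{j+1}]$ with 1 added at each position in $F_j$.
>
> End stage $j$.

We shall arrange the following behavior of the programs.

(∗) If stage $j$ starts and never ends, then $p(j)$ computes $f_j$. If all stages end and $f=\bigcup_j\rho_j$, then $p(j)$ agrees with $f_j$ below $t_{j+1}$, and with $f$ from there on.

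In the first case, $\mathbf L_0$ converges on $f_j$ to a correct program. In the second case, $\mathbf L_0(f[m])=p(j)$ for $t_j<m\le t_{j+1}$, and the errors of $p(j)$ are exactly the points of $F_j$. Moreover, $f[n_j]=f_j[n_j]$ and $n_j\ge j$. So each $E_n(\mathbf M,f)$ includes all but finitely many $F_j$.

The next proof turns $\mathbf M$ into a strategy in one of Laflamme's games. The passage from a strategy to a grading is the standard one for those games.

**Lemma 9** *Let $g$ be an anomaly bound or $*$, and suppose $\mathbf{Bc}^g\subseteq\mathbf{Ap}(\mathcal I)$ holds over all oracles. Then there is a grading $b$ such that $\bigcup_jG_j\in\mathcal I$ for every $b$-separated sequence satisfying $\mathrm{card}(G_{j+1})\le g(\max(G_j))$ for all $j$. For $g=*$ there is no restriction on size.*

PROOF. Take $B$, and take $\mathbf M$ for $\mathbf L_0$, as in Definition 6. We record the scheme in the oracle $A$: the value $A(t_{j+1})$ will be a positive code for $\rho_{j+1}$, and all other values will be 0.

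Define $p(j)$ as follows. On input $x$, it finds $\rho_j$ from the $j$-th nonzero value of $A$; no search is needed for $j=0$. If at most $j$ of $A(0),\dots,A(x)$ are nonzero, it outputs $f_j(x)$. Otherwise it outputs $\rho(x)$, where $\rho$ is the first string coded in $A$ that is longer than $x$. This gives (∗).

We now define the *legal* sequences of finite sets, starting with the empty sequence. Suppose the first $j$ stages have been run with a legal sequence $s=(F_0,\dots,F_{j-1})$. Let $A_s$ record those stages and be 0 afterwards. Relative to $B\oplus A_s$, $\mathbf L_0$ converges on $f_j$ to a correct program. So we can fix $n_j\ge t_j$ such that the complement of
$$Y(s)=\{x\ge n_j\mid \varphi^{B\oplus A_s}_{\mathbf M(f_j[n_j])}(x)=2p(j)\}$$
is in $\mathcal I$.

Every nonempty finite $F_j\subseteq Y(s)$ is a legal continuation of $s$. For this continuation, fix $t_{j+1}$ beyond $\max(F_j)$ and beyond all positions of $A_s$ queried by the computations on $F_j$. Later stages then preserve those computations.

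The sets in a legal sequence are disjoint, so only finitely many legal sequences consist of subsets of $[0,t)$. Let $Y_t$ be the intersection of their sets $Y(s)$. The $Y_t$ decrease, and their complements are in $\mathcal I$. Let $b(x)$ be the largest $t\le x$ with $x\in Y_t$, or 0 if there is none. This is a grading, because $b(x)<t$ implies $x<t$ or $x\notin Y_t$.

Let $G_0,G_1,\dots$ be as in the statement. Since $G_{j+1}\subseteq Y_{\max(G_j)+1}$, induction shows that each sequence $(G_1,\dots,G_j)$ is legal. Run the scheme with $F_j=G_{j+1}$, obtaining $A$ and $f$. For $j\ge1$ we have $\mathrm{card}(F_j)\le g(t_j)$. Thus $\mathbf L_0$ $\mathbf{Bc}^g$-identifies $f$ relative to $B\oplus A$. Some $E_n(\mathbf M,f)$ is therefore in $\mathcal I$, and it includes all but finitely many $G_j$. □

PROOF OF THEOREM 7. Suppose $b$ witnesses that $\mathcal I$ is not a weak P-ideal. In Lemma 8, the first set on the right is in $\mathcal I$ because $b$ is a grading. The second is in $\mathcal I$ because $b$ is finite-to-one on it.

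Conversely, suppose $\mathcal R\in\mathbf{Ap}(\mathcal I)$ holds over all oracles. A function that is $\mathbf{Bc}^*$-identified relative to an oracle is recursive in that oracle. So Lemma 9 applies with $g=*$ and gives a grading $b$.

Let $X$ be an infinite set on which $b$ is finite-to-one. Choose $0=s_0<s_1<\cdots$ so that
$$G_i=X\cap[s_i,s_{i+1})\ne\emptyset,\qquad b(x)\ge s_{i+1}\ \text{ for all }x\in X\text{ with }x\ge s_{i+2}.\tag{1}$$
Both $G_0,G_2,\dots$ and $G_1,G_3,\dots$ are $b$-separated. Hence $X\in\mathcal I$, and $\mathcal I$ is not a weak P-ideal. □

Although $\mathcal R\notin\mathbf{Ap}(\mathcal Z)$, a suitable extension of density removes the obstacle.

**Corollary 10** *There is a translation-invariant, finitely additive probability measure $\lambda$ on all subsets of $N$, extending asymptotic density, whose ideal $\mathcal I$ of null sets satisfies $\mathcal R\in\mathbf{Ap}(\mathcal I)$ without oracles.*

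PROOF. For $j\ge1$, let $K_j=[j!,(j+1)!)$ and let $v(j)$ be the exponent of 2 in $j$. The fibers of $v$, together with the sets on which $v$ is finite-to-one, generate a proper ideal. Take an ultrafilter disjoint from that ideal, and let $\lambda(X)$ be the limit of $\mathrm{card}(X\cap K_j)/\mathrm{card}(K_j)$ along it. This measure is translation-invariant and extends density.

Put $b(0)=0$, and $b(x)=v(j)$ for $x\in K_j$. Then $b$ is recursive. Its fibers are null, and so is each set on which it is finite-to-one. Apply Lemma 8. □

## 5 Anomaly Restrictions

A smaller ideal may suffice for a class that can already be identified with few anomalies.

**Theorem 11** *$\mathbf{Bc}^1\subseteq\mathbf{Ap}(\mathcal I)$ holds over all oracles iff $\mathcal I$ is not weakly Ramsey.*

PROOF. Necessity is Lemma 9 with $g=1$. For sufficiency, let $b$ witness that $\mathcal I$ is not weakly Ramsey, and let $\mathbf L$ be given.

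The idea is that a conjecture whose only error is at $x$ computes the data below $x$ correctly. It can therefore find the later conjectures of $\mathbf L$, and stay silent if a faster one contradicts it.

Write $q_k=\mathbf L(f[k])$. On input $x$, the program $\mathbf M(f[m])$ sets $r=\min(m,b(x))$. For each $k\le r$ it computes
$$c(k)=\mathrm{card}\{y<r\mid \Phi_{q_k}(y)\le r\text{ and }\varphi_{q_k}(y)\ne f(y)\}.$$
It dovetails the following rules for all $k\le r$, and outputs the first value offered.

1. If $c(k)=1$, offer $\varphi_{q_k}(x)$.
2. If $c(k)=0$, wait until $q_k$ converges on all of $[r,x]$. Let $w$ be $f[r]$ followed by $\varphi_{q_k}(r),\dots,\varphi_{q_k}(x-1)$. The *rivals* are the programs $\mathbf L(w[j])$ for $j\le x$, omitting those $j\le r$ with $c(j)\ge2$. Offer $\varphi_{q_k}(x)$ unless some rival $q$ and some $y\in[b(x),x]$ satisfy
$$\Phi_q(y)\le\Phi_{q_k}(y)\quad\text{and}\quad\varphi_q(y)\ne\varphi_{q_k}(y).$$

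Suppose $\varphi_{q_k}=^1f$ for all $k\ge k_0$. Choose $n>k_0$ so large that the following holds whenever $r\ge n$: if $k<k_0$ and $c(k)\le1$, then all wrong values of $q_k$ lie below $r$. This is possible because, for each of these finitely many programs, the count eventually detects two wrong values or all of them.

From now on consider only $m\ge n$ and $b(x)\ge n$, so that $r\ge n$. We first show that, after $n$ is increased if necessary, some value is always offered.

Case 1: Some $q_k$ with $k\ge k_0$ has a wrong value.

For large $n$, we have $k\le r$ and this value is counted by $c(k)$. Rule 1 then offers $f(x)$.

Case 2: No $q_k$ with $k\ge k_0$ has a wrong value.

Take $n$ so large that $q_{k_0}$ converges on $[n,\infty)$. In rule 2 for $k_0$ we have $w=f[x]$, and no rival has a wrong value in $[r,\infty)$. So $f(x)$ is offered.

Now suppose a wrong value is offered at $x$. By the choice of $n$, it comes from some $k\ge k_0$. It must come through rule 2, since $x$ is the only error of $q_k$. Hence $w=f[x]$, and every $q_j$ with $k_0\le j\le x$ is a rival.

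Suppose wrong values are offered at $x'<x$ by $q_{k'}$ and $q_k$ respectively, possibly for different $m$. Suppose also that $b(x)\le x'$. Then $k,k'\le x'$, so each program is a rival in the other's test. The point $x'$ lies in both tested intervals, and
$$\varphi_{q_k}(x')=f(x')\ne\varphi_{q_{k'}}(x').$$
Whichever program takes at least as long at $x'$ fails its test, a contradiction.

Thus any two points $x'<x$ of $E_n\cap\{y\mid b(y)\ge n\}$ satisfy $b(x)>x'$. This set is finite or is the union of a $b$-separated sequence of singletons. Hence $E_n\in\mathcal I$. □

The same characterization does not hold for three anomalies.

**Theorem 12** *$\mathbf{Bc}^1\subseteq\mathbf{Ap}(\mathcal B)$ and $\mathbf{Bc}^3\not\subseteq\mathbf{Ap}(\mathcal B)$. Both statements also hold relative to each oracle.*

PROOF. For the inclusion, use the preceding construction with $b(x)=i^2$ for $x\in J_i$. For large $n$, all but finitely many blocks contain at most one point of $E_n$.

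For the non-inclusion, the idea is to keep many possible data strings alive at once. They differ so little that one further conjecture is nearly right about many of them. This lets us add one more error of $\mathbf M$ in the same block.

Read each function value as a code either for a *plain number* or for a *header* $(q,\sigma)$, where $q$ is a program and $\sigma$ is a string. In the strings below, $0$, $1$ and $x$ stand for plain numbers. A header $(q,\sigma)$ at position $y$ of a string $v$ is *active* iff $v[y]=\sigma$. Let $\mathbf L_1(v)$ be the program in the last active header of $v$, or 0 if there is none.

Suppose $\mathbf M$ $\mathbf{Ap}(\mathcal B)$-identifies every function that $\mathbf L_1$ $\mathbf{Bc}^3$-identifies. We construct a recursive $f$ contradicting this.

The operator recursion theorem (Case (1974)) supplies infinitely many programs whose values we may define during the construction. Such a program is first *opened*. It then *announces* an increasing sequence of strings, with which it agrees. If it is *closed*, it copies $f$ beyond its last announcement.

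Call $y<|v|$ an *$n$-miss* of $v$ if $\varphi_{\mathbf M(v[m])}(y)$ converges to a value other than $v(y)$, for some $m$ with $n\le m\le|v|$. Call $v$ *$n$-safe* if each of its active headers at a position $\ge n$ names a closed program whose last announcement is no longer than $v$ and differs from $v$ in at most three places.

We define two families of procedures. The input of $P_r$ consists of distinct strings $\sigma_1,\dots,\sigma_s$ of a common length $n$, and strings $\pi_1,\dots,\pi_s$ of plain numbers, also of a common length. It returns strings $\beta,\gamma$ such that each $v=\sigma_i\beta\pi_i\gamma$ satisfies the following.

(i) One block contains all positions of $\pi_i$, as well as $r$ distinct $n$-misses of $v$ located in $\gamma$.

(ii) $v$ is $n$-safe.

(iii) For every header $(q,\sigma)$ in the returned strings, $\sigma$ extends one of $\sigma_1,\dots,\sigma_s$.

The procedure $Q_{r,k}$, for $0\le k\le s$, has an additional input $t\ge1$. It returns strings $\alpha,\beta,\gamma$, a number $u\ge t$, and a set $X\subseteq[0,u)$ with $\mathrm{card}(X)\ge(1-\frac{k}{2s})u$. Let $\varepsilon_x$ be the string of length $u$ with 1 at place $x$ and 0 elsewhere. All the strings
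$$v_{i,x}=\sigma_i\,\alpha\,x\,\beta\,\pi_i\,\varepsilon_x\,\gamma\qquad(1\le i\le s,\ x<u)$$
must satisfy (i)–(iii), with $\pi_i\varepsilon_x$ in place of $\pi_i$. In addition:

(iv) If $i\le k$ and $x\in X$, the position of the 1 in $\varepsilon_x$ is an $n$-miss of $v_{i,x}$.

We define the procedures, and show that every call returns, by induction on $r$ and then on $k$.

$P_0$ returns an empty $\gamma$, and a string $\beta$ of zeros reaching to the start of a sufficiently long block.

$Q_{r,0}$ takes $u=t$, $X=[0,u)$ and $\alpha$ empty. It obtains $\beta,\gamma$ by calling $P_r$ on all the strings $\sigma_ix$, with corresponding strings $\pi_i\varepsilon_x$.

$P_{r+1}$ calls $Q_{r,s}$ with $t=1$, chooses $x$ in the nonempty set $X$, and returns $\alpha x\beta$ and $\varepsilon_x\gamma$. Condition (iv) supplies the additional miss.

It remains to define $Q_{r,k}$ for $k\ge1$. Open a new program $q$, and let $w$ consist of the single header $(q,\sigma_k)$. Perform rounds $t'=t,t+1,\dots$ as follows.

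> Round $t'$
>
> 1. Record $\tau=\sigma_kw$. Call $Q_{r,k-1}$ on the strings $\sigma_iw1$, the strings $\pi_i$, and $t'$. Let it return $\alpha,\beta,\gamma,u,X$.
> 2. Replace $w$ by $w\,0\,\alpha\,0\,\beta\,\pi_k\,0^u\,\gamma$, and let $q$ announce $\sigma_kw$. The position of the first new 0 is the *mark* of this round. The positions of the displayed $0^u$ are its *zone*.
> 3. For each round so far, run $\mathbf M(\tau)$, with that round's $\tau$, for $t'$ steps on each point of that round's zone. Stop if, for some round, the output 0 is seen on all but at most a fraction $\frac1{2s}$ of the zone.
>
> End round $t'$.

By (iii), a header produced in a round is inactive in any string that has 0 at that round's mark.

Suppose the rounds never stop. Then $q$ computes a total function whose last active header is $(q,\sigma_k)$. So $\mathbf L_1$ converges to $q$ on this function, and $\mathbf M$ $\mathbf{Ap}(\mathcal B)$-identifies it. Each zone lies in one block, and the lengths of the zones and of the strings $\tau$ tend to infinity. Some round therefore eventually passes the test in step 3, a contradiction.

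When the rounds stop, close $q$. Using the data of the successful round, write
$$w=w'\,0\,\alpha\,0\,\beta\,\pi_k\,0^u\,\gamma\,w''.$$
Return the strings $w'1\alpha$, $\beta$ and $\gamma w''$, the number $u$, and the set of those $x\in X$ for which the output 0 was seen at place $x$ of the zone. At most $u/(2s)$ points have been removed from $X$.

Each new $v_{i,x}$ is the corresponding string of the successful subcall, followed by $w''$. So (i) persists, as does (iv) for $i<k$. Condition (iv) holds for $i=k$ because the recorded string $\sigma_kw'$ is a prefix of $v_{k,x}$. Condition (iii) is clear.

For (ii), the headers from the other rounds are inactive, and those from the successful round are covered by induction. The header $(q,\sigma_k)$ is active only when $i=k$. The last announcement of $q$ has the same length as $v_{k,x}$. It can differ from $v_{k,x}$ only at the mark, at the entry $x$, and at the 1 in $\varepsilon_x$. This completes the induction.

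Finally, let $\rho_0$ be empty. For $r\ge1$, call $P_r$ on the single string $\rho_{r-1}$, with $\pi_1$ empty, and put $\rho_r=\rho_{r-1}\beta\gamma$. The function $f=\bigcup_r\rho_r$ is recursive and begins with an active header. By (ii), $\mathbf L_1$ $\mathbf{Bc}^3$-identifies it. By (i), every $E_n(\mathbf M,f)$ has arbitrarily large intersections with blocks. This is the required contradiction.

Neither half of the proof is affected by a fixed oracle. □

For unbounded anomaly bounds we use a variant of the slowing-down argument in Fulk and Jain's Theorem 17.

**Lemma 13** *Given $\mathbf L$, an anomaly bound $g$, and a strictly increasing function $h$, there is an $\mathbf M$ with the following property. If $\mathbf L$ $\mathbf{Bc}^g$-identifies $f$, then some $E_n(\mathbf M,f)$, after removal of finitely many points, has at most $r$ points below $h(r)$ for every $r$.*

PROOF. Put $G(k)=g(0)+\dots+g(k)$. Let $\kappa(x)$ be the largest $k$ with $h(G(k))\le x$, or 0 if there is none. On input $x$, the program $\mathbf M(f[m])$ runs $\mathbf L(f[\min(m,\kappa(x))])$.

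Choose $n\ge1$ from which $\mathbf L$ obeys the bound, and remove the finitely many $x$ with $\kappa(x)<n$. Every remaining $x\in E_n$ below $h(r)$ is an error of some $\mathbf L(f[k])$ with $k\ge n$ and $G(k)<r$. These conjectures have at most $r$ errors altogether. □

A nonprincipal ultrafilter is a *P-point* iff its dual ideal is a weak P-ideal, and is *selective* iff its dual ideal is weakly Ramsey (Laflamme (1996), Section 1). It is *rapid* iff, for every strictly increasing $h$, it contains a set with at most $r$ points below $h(r)$ for every $r$.

**Theorem 14** *Let $\mathcal I$ be dual to a nonprincipal ultrafilter $\mathcal U$, and let $g$ be an unbounded anomaly bound. Over all oracles:*

(a) *$\mathcal R\in\mathbf{Ap}(\mathcal I)$ iff $\mathcal U$ is not a P-point.*

(b) *$\mathbf{Bc}^g\subseteq\mathbf{Ap}(\mathcal I)$ iff $\mathcal U$ is not a rapid P-point.*

(c) *$\mathbf{Bc}^1\subseteq\mathbf{Ap}(\mathcal I)$ iff $\mathcal U$ is not selective.*

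PROOF. Parts (a) and (c) are cases of Theorems 7 and 11. Sufficiency in (b) follows from (a) if $\mathcal U$ is not a P-point, and from Lemma 13 if it is not rapid.

Suppose the inclusion in (b) holds for a rapid P-point. Take $b$ from Lemma 9, and take $X\in\mathcal U$ on which $b$ is finite-to-one. Choose $s_i$ and $G_i$ as in (1). Since $g$ is unbounded, there is a strictly increasing $h$ with $h(g(s_i))\ge s_{i+3}$ for all $i$. Take $Y\in\mathcal U$ as in the definition of rapidity.

Let $G_i'=G_i\cap Y$ if this set is nonempty, and otherwise let $G_i'$ be a singleton in $G_i$. Then
$$\mathrm{card}(G'_{i+2})\le g(s_i)\le g(\max(G'_i)).$$
Lemma 9 applies to the even and to the odd subsequence. So $X\cap Y\in\mathcal I$, a contradiction. □

P-points exist under the continuum hypothesis (Rudin (1956)), and Shelah proved their nonexistence consistent with ZFC (Wimmers (1982)). Hence:

**Corollary 15** *If ZFC is consistent, it neither proves nor refutes that $\mathcal R\in\mathbf{Ap}(\mathcal I)$ holds over all oracles for every maximal ideal $\mathcal I$.*

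Definition 6 asks for a machine that is independent of $A$. For Borel ideals this requirement can be dropped. We use an effective form of the diagonal scheme.

**Lemma 16** *Let $g$ be an anomaly bound or $*$. Let $\mathcal F_{j,t}$ be uniformly r.e. families of nonempty finite sets, with $\mathrm{card}(F)\le g(t)$ for $F\in\mathcal F_{j,t}$. For every $\mathbf M$, there is an $f$ that $\mathbf L_0$ $\mathbf{Bc}^g$-identifies and for which one of the following holds.*

(a) *For some $j,t$ and all $n\ge t$, the set $E_n$ meets every member of $\mathcal F_{j,t}$ that lies in $[n,\infty)$.*

(b) *There are $t_0<t_1<\cdots$ and sets $F_j\in\mathcal F_{j,t_j}$, with $F_j\subseteq[t_j,t_{j+1})$, such that each $E_n$ includes all but finitely many $F_j$.*

*The same is true relative to each oracle.*

PROOF. In stage $j$ of the scheme, search for suitable $n_j$ and $F_j\in\mathcal F_{j,t_j}$. Let $t_{j+1}$ be the least $t>\max(F_j)$ such that the search ends within $t$ steps.

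By the operator recursion theorem, we may let $p(j)$ act as follows on input $x$. It waits for stage $j$ to start, and then decides whether $t_{j+1}$ is defined and at most $x$. If so, it waits for $f(x)$ and outputs it. If not, it outputs $f_j(x)$. Thus (∗) holds.

If stage $j$ never ends, then $f_j$ satisfies (a) with $t=t_j$. Otherwise $f$ satisfies (b). □

**Theorem 17** *Let $\mathcal I$ be Borel. There is an oracle $B$ such that, relative to each oracle that computes $B$:*

(a) *$\mathcal R\in\mathbf{Ap}(\mathcal I)$ iff $\mathcal I$ is not a weak P-ideal.*

(b) *$\mathbf{Bc}^1\subseteq\mathbf{Ap}(\mathcal I)$ iff $\mathcal I$ is not weakly Ramsey.*

PROOF. We may treat the two parts separately and join the resulting oracles. For sufficiency, let $B$ be a witnessing grading.

For necessity, call a set *large* if its complement is in $\mathcal I$. Consider the game in which player I repeatedly plays a large set and player II chooses a nonempty finite subset of it. For (b), these subsets must be singletons. Player II wins iff their union is outside $\mathcal I$. Laflamme (1996), Theorems 2.16 and 2.7, proves the following.

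- If $\mathcal I$ is a weak P-ideal (for (b), weakly Ramsey), then player I has no winning strategy.
- If player II has a winning strategy, then there are families $\mathcal F_0,\mathcal F_1,\dots$ of nonempty finite sets (for (b), singletons) with two properties. Every large set includes a member of each $\mathcal F_i$. Every large set meets all but finitely many members of some $\mathcal F_i$.

The game is Borel, hence determined (Martin (1975)), so such families exist. Let $B$ code them. Given $\mathbf M$, apply Lemma 16 with $\mathcal F_{\langle i,k\rangle,t}=\mathcal F_i$, taking $g=*$ for (a) and $g=1$ for (b).

Suppose $E_n\in\mathcal I$ for all sufficiently large $n$. The first alternative of the lemma contradicts the first property, applied to $[n,\infty)-E_n$. The second alternative contradicts the second property, applied to $N-E_n$. □

## 6 Density Restrictions

No oracles are used in this section. Fulk and Jain prove $\mathbf{Bc}^a\subseteq\mathbf{DAp}^1$ by changing conjectures rarely. That argument does not control uniform density, since the errors of many conjectures can fill a long interval. By Theorem 12, we also cannot in general bound the number of errors in a block. Instead, we make each program withhold its predictions near points of dispute.

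**Lemma 18** *There are uniformly partial recursive functions $\psi_e\subseteq\varphi_e$ with the following properties.*

(a) *If $\varphi_e$ has cofinite domain, then $N-\mathrm{domain}(\psi_e)\in\mathcal Z_u$.*

(b) *For every $f$ and every $a\in N$,*
$$\{x\mid(\exists e)[\varphi_e=^af\text{ and }\psi_e(x)\!\downarrow\,\ne f(x)]\}\in\mathcal Z_u.$$

PROOF. Enumerate without repetition the pairs $(e,i)$ with $J_i\subseteq\mathrm{domain}(\varphi_e)$. When $(e,i)$ appears, we settle $\psi_e$ on $J_i$ as follows.

Call $y\in J_i$ *disputed for $e$* if there is an earlier pair $(q,i)$ such that $\varphi_q$ and $\varphi_e$ differ at no more than $e$ points of $J_i$, and $\psi_q(y)\!\downarrow\,\ne\varphi_e(y)$. Put $\psi_e(x)=\varphi_e(x)$ for those $x\in J_i$ whose distance from each disputed point of $J_i$ exceeds $e$. Leave $\psi_e$ undefined on the rest of the block. This is effective, since the earlier $\psi_q$ are already settled on $J_i$.

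Let $\eta$ be a partial function and $c\in N$. Say that $e$ *witnesses* a point $y\in J_i$ if:

- $\varphi_e$ and $\eta$ are both defined on all of $J_i$;
- they differ at no more than $c$ points of $J_i$; and
- $\psi_e(y)\!\downarrow\,\ne\eta(y)$.

Let $D(\eta,c)$ be the set of points that have a witness. We claim that $D(\eta,c)\in\mathcal Z_u$.

Fix $s>2c$. In each block, at most $cs$ points have a witness smaller than $s$. Let $D'$ be the set of points of $D(\eta,c)$ that have no such witness. Let $K\subseteq J_i$ be an interval of at most $s$ points that meets $D'$, and choose a witness for each point of $K\cap D'$. Let $e$ be the chosen witness whose pair $(e,i)$ appears last, and let $x\in K\cap D'$ be a point it witnesses.

Take any $y\in K\cap D'$, with chosen witness $q$, and suppose $\varphi_e(y)=\eta(y)$. Then $q\ne e$, so $(q,i)$ appears earlier. The functions $\varphi_q$ and $\varphi_e$ differ at no more than $2c\le e$ points of $J_i$, and $\psi_q(y)\!\downarrow\,\ne\varphi_e(y)$. So $y$ is disputed for $e$. Since $|x-y|<s\le e$, this makes $\psi_e(x)$ undefined, a contradiction.

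Thus $\varphi_e$ differs from $\eta$ at every point of $K\cap D'$. It follows that $\mathrm{card}(K\cap D')\le c$.

An interval of length $\ell$ meets at most $\sqrt\ell+2$ blocks. It therefore splits into at most $\ell/s+\sqrt\ell+2$ intervals, each lying in one block and having at most $s$ points. Hence it contains at most
$$\frac{c\ell}{s}+(\sqrt\ell+2)(c+cs)$$
points of $D(\eta,c)$. As $s$ can be arbitrarily large, the claim follows.

The set in (b) is contained in $D(f,a)$. For (a), every point disputed for $e$ lies in $D(\varphi_e,e)$. So outside finitely many blocks, $\psi_e$ is undefined only within distance $e$ of a set in $\mathcal Z_u$. Such a neighborhood is again in $\mathcal Z_u$. □

**Theorem 19** *For every $\mathbf L$ there is an $\mathbf M$ that $\mathbf{Ap}(\mathcal Z_u)$-identifies each function that $\mathbf L$ $\mathbf{Bc}^a$-identifies for some $a\in N$. In particular, $\mathbf{Bc}^a\subseteq\mathbf{UDAp}^1$ for every $a\in N$.*

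PROOF. We amalgamate programs, as in Case and Smith (1983), but use $\psi$ in place of $\varphi$. Write $q_k=\mathbf L(f[k])$. Given $f[m]$, *admit* $k\le m$ if running $q_k$ for $m$ steps on each input below $m$ reveals at most $k$ wrong values. On input $x$, the program $\mathbf M(f[m])$ dovetails $\psi_{q_k}(x)$ for all admitted $k$ and outputs the first value found.

Choose $k_0\ge a$ such that $\varphi_{q_k}=^af$ for all $k\ge k_0$. Choose $n\ge k_0$ so that, for $m\ge n$, no $k<k_0$ whose program has infinitely many wrong values is admitted.

For $m\ge n$ the index $k_0$ is admitted. So $\mathbf M(f[m])$ can diverge only outside $\mathrm{domain}(\psi_{q_{k_0}})$. Wrong values coming from indices $k<k_0$ lie in one finite set, and those coming from indices $k\ge k_0$ lie in the set of Lemma 18(b). Hence $E_n\in\mathcal Z_u$ by Lemma 18. The last assertion follows from Proposition 5. □

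The restriction to bounded anomalies is exactly what uniform density 1 requires.

**Theorem 20** *For every anomaly bound $g$, $\mathbf{Bc}^g\subseteq\mathbf{Ap}(\mathcal Z)\subseteq\mathbf{DAp}^1$. However, $\mathbf{Bc}^g\subseteq\mathbf{UDAp}^1$ iff $g$ is bounded.*

PROOF. The first statement follows from Lemma 13 with $h(r)=2^r$, together with Proposition 5. Bounded $g$ are covered by Theorem 19.

Let $g$ be unbounded, and let $\mathbf M$ be given. Apply Lemma 16, taking $\mathcal F_{j,t}$ to be the family of intervals of length $g(t)$. Let $S_n$ be any sets as in Definition 2 for the resulting function, so that $S_n\cap E_n=\emptyset$.

In case (a) of the lemma, $\mathbf{ud}(S_n)\le1-1/g(t)$ for all $n\ge t$. In case (b), each $E_n$ contains arbitrarily long intervals, so $\mathbf{ud}(S_n)=0$. In neither case does $\mathbf M$ $\mathbf{UDAp}^1$-identify the function. □

## 7 Further Considerations and Open Problems

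The oracles in Theorems 7 and 11 cannot simply be deleted, because an ideal can conceal information about the recursive functions. Let $b(x)$ be the exponent of 2 in $x+1$. Choose points $x_i$ with $b(x_i)=i$ so that $i\mapsto x_i$ eventually exceeds every recursive function. Let $\mathcal I$ consist of the sets that contain only finitely many $x_i$. This is a weak P-ideal and is weakly Ramsey. Yet Lemma 8 gives $\mathcal R\in\mathbf{Ap}(\mathcal I)$. We have no characterization of the ideals for which the unrelativized statement holds.

We also have no characterization for $\mathbf{Bc}^a$ with $2\le a<\infty$. Theorems 12, 19 and 20 show that, for $a\ge3$, the answer differs both from the answer for one anomaly and from the answer for any unbounded anomaly bound. We do not know whether $\mathbf{Bc}^2\subseteq\mathbf{Ap}(\mathcal B)$, or whether all finite $a\ge3$ give the same ideals.
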